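# Bridging the Gap Between TD Learning and Accelerated Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal-difference (TD) learning with linear features behaves much like gradient descent, but on a non-reversible Markov chain it is not a gradient method. Known lower bounds say that momentum cannot improve its linear dependence on the condition number $\kappa$. These bounds treat the data as separate transitions, and we show that they can be circumvented when the transitions form a trajectory.

For every ergodic chain, in both the average-reward and the discounted setting, we reach the usual TD(0) solution in $\tilde O(\sqrt\kappa)$ updates while storing $O(\log\kappa)$ vectors. When an update may look $m$ steps ahead, the optimal number of updates for linear-span methods is $\tilde\Theta(\sqrt\kappa+\kappa/m)$. On a single sampled trajectory, the algorithm keeps the $\tilde O(\sqrt\kappa)$ update count regardless of the mixing time. It attains the leading statistical error of least-squares TD up to a constant, and it has an accelerated burn-in. On an arbitrary stored trajectory, it matches the cost of accelerated least-squares solvers. The upper bounds rest on an identity that writes the TD direction as a complex combination of logarithmically many least-squares gradients.

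## 1 Introduction

Much of the finite-time theory of TD learning asks how closely policy evaluation can be made to resemble convex optimization [2, 3]. Gradient splitting [4] explains the resemblance: the symmetric part of the TD matrix is a Dirichlet form, and TD makes progress as if it were descending that form. Tian, Chen, Paschalidis and Olshevsky [1] used this to carry the discounted theory over to the average-reward setting. Their sample complexity is quadratic in the inverse curvature $1/\eta$ with two independent chains, and quartic with one.

The resemblance has so far stopped at acceleration. Nesterov's method reduces the number of gradient steps from $\kappa$ to $\sqrt\kappa$ [5]. The TD matrix, however, also has an antisymmetric part. Gradient splitting discards this part, and momentum can amplify it.

The existing results reflect this obstacle. For reversible chains TD is a true gradient method [6], and value iteration can be accelerated under reversibility or other restrictions on the spectrum [7, 8]. For general chains, Goyal and Grand-Clément [7] and Li, Lan and Pananjady [9] proved lower bounds linear in the horizon for methods that combine one-step Bellman residuals. A matching algorithm with instance-optimal statistical error appears in [9], and an average-reward variance-reduced method appears in [10]. For general nonsymmetric systems, a linear dependence on the condition number is necessary even for randomized matrix-vector algorithms [11].

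On a stored trajectory of length $n$, variance reduction [12] was improved through gradient splitting to $\tilde O(n+1/\eta)$ operations [13], which is the unaccelerated rate for least squares. Other work uses low-rank preconditioners [14], or obtains sublinear rates that do not involve $\eta$ [15, 16]. To our knowledge, no method was known to reach the TD(0) solution at an accelerated rate for general chains and features.

We obtain such a method by using the order of the data. A trajectory reveals triples of states at times $0,\ell,2\ell$. The antisymmetric part of the TD matrix is a sum of signed areas of the corresponding triangles in feature space, and each scale $\ell$ can be given its own rotating momentum.

**Table 1.** Comparison with earlier work. Condition numbers are defined in Section 2.3. The quantity $\kappa'=\mathrm{cond}(\Sigma)/(1-\gamma)$ is at least $\kappa$.

| Reference | Setting | Chains allowed | Updates | Stored trajectory |
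|---|---|---|---|---|
| [1], two chains | average, linear | all | $\tilde O(\eta^{-2}\epsilon^{-1})$ | – |
| [7] | discounted, tabular | reversible | $\tilde O((1-\gamma)^{-1/2})$ | – |
| [9] | discounted, linear | all | $\tilde O(\kappa')$ | – |
| [13] | discounted, linear | all | – | $\tilde O(n+1/\eta)$ |
| **This paper** | **both, linear** | **all** | $\tilde O(\sqrt\kappa)$ | $\tilde O(n+\sqrt{n/\eta})$ |

Our contributions are the following.

- **Acceleration without reversibility.** The number of updates is $\tilde O(\sqrt\kappa)$ for every ergodic chain. The features may be tabular or misspecified.
- **A tight trade-off with lookahead.** With windows of $m$ steps the complexity is $\tilde\Theta(\sqrt\kappa+\kappa/m)$. The known barrier is the case $m=1$.
- **The same solution and noise as TD(0).** TD($\lambda$) and Monte Carlo also use several steps, but they change the limit and the variance. We use multi-step data only to precondition.
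- **An accelerated burn-in on one chain.** The burn-in grows with the square root of the condition number of the features, using nearly linear memory.
- **Replay without statistical assumptions.** The bound $\tilde O(n+\sqrt{n/\eta})$ holds for any stored sequence of states with positive empirical curvature $\eta$.

## 2 Preliminaries

### 2.1 The Markov Chain and Markov Noise

A fixed policy induces a transition matrix $P$ on a finite state space, and a reward $r$ with $|r|\le r_{\max}$.

**Assumption 2.1.** $P$ is irreducible and aperiodic.

Let $\mu$ be the stationary distribution and $g=\mu^\top r$ the average reward. The mixing time $\tau$ is the least positive integer with $\max_s\|P^\tau(s,\cdot)-\mu\|_{\rm TV}\le1/4$. It satisfies [17]
$$\max_s\|P^k(s,\cdot)-\mu\|_{\rm TV}\le2^{-\lfloor k/\tau\rfloor}.\tag{1}$$
Population quantities refer to a stationary trajectory $(s_t)_{t\in\mathbb Z}$.

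### 2.2 Linear Function Approximation

The features $\phi(s)\in\mathbb R^d$ satisfy $\|\phi(s)\|\le1$ and span $\mathbb R^d$. Write $\phi_t=\phi(s_t)$, $r_t=r(s_t)$, and
$$w=\mathbb E\phi_0,\qquad C_\ell=\mathbb E[\phi_0\phi_\ell^\top],\qquad\Sigma=C_0 .$$
The TD(0) solution is $\theta^*=A^{-1}b$, where
$$A=\Sigma-\gamma C_1+\chi ww^\top,\qquad b=\mathbb E[r_0\phi_0]-\chi gw .$$
The choice $\gamma=\chi=1$ gives the average-reward projected Bellman equation of [1]. The choice $\gamma\in[0,1)$, $\chi=0$ gives the discounted equation. We treat both together.

### 2.3 Useful Norms and Condition Numbers

For Hermitian $B\succeq0$, put $\|z\|_B^2=z^*Bz$. Define
$$D_\ell=\mathbb E[(\phi_\ell-\phi_0)(\phi_\ell-\phi_0)^\top],\qquad K_\ell=\frac{C_\ell^\top-C_\ell}{2\ell}.$$
Then $A=S+\gamma K_1$, where $K_1$ is antisymmetric and
$$S=(1-\gamma)\Sigma+\tfrac\gamma2D_1+\chi ww^\top,\qquad0\prec S\preceq3\Sigma .$$
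In the average-reward case, $\|\theta-\theta^*\|_S^2$ is the potential function of [1]. We use
$$\eta=\lambda_{\min}(S),\qquad\kappa=\|\Sigma\|/\eta,\qquad\tilde\kappa=\max_s\|\phi(s)\|_{S^{-1}}^2 .$$
Here $\eta$ is the parameter $\eta_1$ of [1]. Both $\kappa$ and $\tilde\kappa$ lie in $[1/3,1/\eta]$. The number $\tilde\kappa$ is an analogue of the statistical condition number of [18], and is unchanged by invertible linear maps of the features.

Since $\|x\|_S^2=x^\top Ax\le\|x\|_S\|Ax\|_{S^{-1}}$, we have
$$\|A^{-1}v\|_S\le\|v\|_{S^{-1}}.\tag{2}$$
The same holds for any matrix with positive definite symmetric part. The letter $C$ without a subscript denotes an absolute constant.

### 2.4 Updates with Lookahead

Starting from $V_0=\mathrm{span}\{w,\ \mathbb E[r_\ell\phi_0]:|\ell|\le m\}$, let
$$V_{k+1}=V_k+\sum_{|\ell|\le m}C_\ell V_k .$$
A *span method with lookahead $m$* is one whose output after $k$ updates lies in $V_k$. Expected TD(0), with any step sizes, momentum, extrapolation or transposed updates, has $m=1$.

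## 3 Algorithms

### 3.1 Complex Gradient Splitting: Motivation and Derivation

Momentum accelerates a field $\theta\mapsto B\theta$ when $B\succeq0$. We will see that a rotating momentum does the same for $B/(1+\mathrm i\omega)$, for any real $\omega$, and that such terms can be combined even if they do not commute. We therefore want to write $A$ as a sum of such terms, with each $B$ observable from data.

Fix $m=2^J$ with $J\ge1$. For $j=1,\dots,J$, let
$$\ell_j=2^{j-1},\qquad u_j=\phi_{\ell_j}-\phi_0,\qquad v_j=\phi_{2\ell_j}-\phi_{\ell_j},\qquad\omega_{\pm j}=\pm J\ell_j ,$$
and let $\omega_0=0$. One window of $m$ steps defines the positive semidefinite matrices
$$\begin{aligned}
X_0&=(1-\gamma)\phi_0\phi_0^\top+\gamma\sum_{j=1}^J\frac{J-j}{8J\ell_j^2}(u_j-v_j)(u_j-v_j)^\top,\\
X_{\pm j}&=\gamma\,\frac{1+\omega_j^2}{8J\ell_j^2}\,(u_j\pm\mathrm iv_j)(u_j\pm\mathrm iv_j)^* .
\end{aligned}\tag{3}$$
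Set $B_0=\mathbb EX_0+\chi ww^\top$, and $B_j=\mathbb EX_j$ for $j\ne0$.

**Lemma 3.1 (Complex gradient splitting).** For any bounded stationary sequence $(\phi_t)$,
$$A=\sum_{j=-J}^J\frac{B_j}{1+\mathrm i\omega_j}+\gamma K_m,\qquad\sum_{j=-J}^JB_j\preceq7J^2\Sigma,\qquad\|K_m\|\le\frac{\|\Sigma\|}m .$$

The proof is in Appendix A.

### 3.2 The Accelerated Algorithm

Let $\nu=\eta/100$. Given a family $(B_j,\omega_j)$ and a number $L\ge\max\{\nu,\|\sum_jB_j\|\}$, put
$$\tilde A=\nu I+\sum_j\frac{B_j}{1+\mathrm i\omega_j},\qquad\beta=\tfrac12\sqrt{\nu/L},\qquad N=\lceil2\cdot10^4/\beta\rceil .$$
The routine $\mathrm{Solve}(h)$ approximates $\tilde A^{-1}h$. It starts from $x_0=z_{j,0}=0$ and iterates
$$\begin{aligned}
x_{k+1}&=\frac{x_k+(\beta/\nu)\big(h-\sum_j\hat B_{j,k}z_{j,k}\big)}{1+\beta},\\
z_{j,k+1}&=\frac{z_{j,k}+\beta(2x_{k+1}-x_k)}{1+\beta(1+\mathrm i\omega_j)},
\end{aligned}\tag{4}$$
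where $\hat B_{j,k}$ is $B_j$ or an unbiased estimate of it. It returns
$$x_{\rm out}=\sum_{k=1}^{2N-1}p_k(2x_k-x_{k-1}),\qquad p_k=\frac{\min\{k,2N-k\}}{N^2}.$$
The weights $p_k$ sum to one. The terms $j$ and $-j$ are conjugate, so $x_k$ is real.

The full algorithm starts from $\theta_0=0$ and runs epochs $q=1,\dots,Q$:
$$\theta_q=\theta_{q-1}+\mathrm{Solve}(h_q).\tag{5}$$
Here $h_q$ is the TD(0) direction $b-A\theta_{q-1}$, or an estimate of it.

For short windows the remainder $K_m$ is not negligible. The *exact version* of the algorithm uses exact expectations and adds one more pair of terms to the family:
$$\omega_{\pm(J+1)}=\pm\frac{\|\Sigma\|}{m\nu},\qquad B_{\pm(J+1)}=\frac{\gamma\nu(1+\omega_{J+1}^2)}{4\|\Sigma\|}\,\mathbb E[(\phi_0\pm\mathrm i\phi_m)(\phi_0\pm\mathrm i\phi_m)^*].\tag{6}$$

### 3.3 Single-Chain Algorithm

The sampled version omits (6). It cuts one trajectory into batches separated by short gaps. An initial batch gives a feature mean $w_{\rm pil}$, which replaces $w$ in $B_0$. Each step of (4) then averages (3) over the consecutive length-$m$ windows of a new batch, adding $\chi w_{\rm pil}w_{\rm pil}^\top$ for $j=0$.

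Each epoch takes $h_q=\hat h(\theta_{q-1})$ from a new batch of length $n$, where
$$\hat h(\theta)=\frac1n\sum_{t<n}(r_t+\gamma\phi_{t+1}^\top\theta-\phi_t^\top\theta)\phi_t-\frac{\chi\hat w}n\sum_{t<n}(r_t+\phi_t^\top\theta),\qquad\hat w=\frac1n\sum_{t<n}\phi_t .$$
A window uses only $\phi_0,\phi_1,\phi_2,\phi_4,\dots,\phi_m$, and no matrix is ever formed. The algorithm thus stores $O(J)$ vectors and uses $O(d)$ amortized operations per transition. Appendix D specifies $m$ and the batch lengths.

## 4 Main Results

### 4.1 The Number of Updates

**Theorem 4.1 (Exact updates).** Suppose Assumption 2.1 holds and let $m\ge2$. There is a span method with lookahead $m$, namely the exact version of (5), for which
$$\|\theta_Q-\theta^*\|_S\le8^{-Q}\|\theta^*\|_S .$$
It stores $O(\log(2+\kappa))$ vectors, and the number of updates per epoch is
$$O\big(\sqrt\kappa\,\log(2+\kappa)+\kappa/m\big).$$

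In particular, $\|\theta_Q-\theta^*\|\le\sqrt{3\kappa}\,8^{-Q}\|\theta^*\|$. Both terms in the update count are necessary, up to logarithms.

**Theorem 4.2 (Lower bound).** For all $\kappa_0\ge4$, $m\ge1$ and $k\ge0$, there is an average-reward instance with $\kappa\le\kappa_0$ on which every $\theta\in V_k$ satisfies
$$\|\theta-\theta^*\|\ge\frac12\exp\Big(-\frac{5(k+1)}{\max\{\sqrt{\kappa_0},\,\kappa_0/m\}}\Big)\|\theta^*\| .$$

Theorem 4.2 adapts the standard hard instances of [5, 7, 9]. The new content is that Theorem 4.1 meets this bound on every instance.

### 4.2 Convergence Results for the Single-Chain Method

Let $R=r_{\max}+\max_s|\phi(s)^\top\theta^*|$. With $a_t=r_t+\phi_t^\top\theta^*$ and $a=\mathbb Ea_0$, define
$$G_t=(r_t+\gamma\phi_{t+1}^\top\theta^*-\phi_t^\top\theta^*)\phi_t-\chi(a\phi_t+a_tw-aw),$$
$$\sigma^2=\lim_{n\to\infty}\frac1n\,\mathbb E\Big\|A^{-1}\sum_{t<n}G_t\Big\|_S^2 .$$
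Note that $\mathbb EG_t=b-A\theta^*=0$. By the delta method, $\sigma^2/n$ is the asymptotic squared $S$-norm error of least-squares TD (LSTD), which solves $\hat h(\theta)=0$ using a $d\times d$ matrix.

**Theorem 4.3 (Single chain, Markov sampling).** Suppose Assumption 2.1 holds. Let $0<\epsilon\le R^2$ and $\delta\in(0,1)$. From any initial state, the single-chain algorithm returns $\theta_Q$ with
$$\mathbb E\min\{\|\theta_Q-\theta^*\|_S^2,\ u\}\le\epsilon+\delta u\qquad\text{for every }u>0 .$$
It stores $O(\log(2+\kappa))$ vectors and makes $O(\sqrt\kappa\log(2+\kappa)\log(2R^2/\epsilon))$ updates. The number of transitions is
$$O\Big(\frac{\sigma^2}\epsilon+\tau R\sqrt{\frac{\tilde\kappa}\epsilon}\Big)+\tilde O\Big(\tau\min\Big\{\tilde\kappa\sqrt\kappa,\ \frac1\eta\Big\}\Big),\tag{7}$$
where $\tilde O$ hides powers of logarithms of $2+\kappa$, $2R^2/\epsilon$ and $2/\delta$.

**Sample Complexity.** The first term of (7) is that of LSTD, up to an absolute constant. The last term is the burn-in. It never exceeds $\tilde O(\tau/\eta)$. If the features are made ill-conditioned by a linear map, $\tau$ and $\tilde\kappa$ stay fixed, so the burn-in grows only like $\sqrt\kappa$.

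Appendix D shows that $\sigma^2\le C\tau\tilde\kappa R^2$. Hence squared Euclidean error $\epsilon$ costs at most $O(\tau R^2\eta^{-2}\epsilon^{-1})+\tilde O(\tau/\eta)$ transitions. Acceleration on one chain therefore loses nothing against the two-chain bound of [1].

### 4.3 Convergence Results for a Stored Trajectory

Let $s_0,\dots,s_{n-1}$ be any sequence of states, with indices read modulo $n$. In this subsection $A,b,S,\eta,\theta^*$ are defined by averages over this cycle. Closing the trajectory redirects its last transition and changes the usual LSTD matrix by rank at most one.

**Theorem 4.4 (Replay).** Suppose $\eta>0$ and $\epsilon\in(0,1/2]$. A randomized algorithm returns $\theta$ with $\mathbb E\|\theta-\theta^*\|_S^2\le\epsilon\|\theta^*\|_S^2$ using
$$\tilde O\big((n+\sqrt{n/\eta})\log(1/\epsilon)\big)$$
feature look-ups and vector operations. Besides the data, it stores $O(1)$ vectors and $\tilde O(n)$ scalars. Here $\tilde O$ hides powers of $\log(2+n/\eta)$.

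This is the accelerated rate for least squares [19], which is the special case $\gamma=0$.

### 4.4 Proof Idea

Give each term of Lemma 3.1 its own variable $z_j=x/(1+\mathrm i\omega_j)$. The equation $\tilde Ax=h$ becomes
$$\nu x+\sum_jB_jz_j=h,\qquad(1+\mathrm i\omega_j)z_j-x=0 .$$
In the coordinates $(\sqrt\nu x,\,B_j^{1/2}z_j)$, the matrix of this system is the identity plus a skew-Hermitian matrix. The diagonal rotations $\mathrm i\omega_j$ may be large, but they are known scalars and can be handled implicitly. The off-diagonal coupling has norm only $O(J\sqrt\kappa)$. A step size of order $1/(J\sqrt\kappa)$ is therefore stable, and it is also the rate of contraction.

Several ingredients are borrowed:

- Iteration (4) is the primal-dual method of [20] applied to this system, which we read as a proximal-point method following [21]. The link between such methods and Nesterov's is due to [22].
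- Controlling the noise through an inverse operator follows [18].
- The outer loop is a standard recentering, as in [9]. The replay solver is Point-SAGA [19].
- Dyadic triangles are the classical construction of Lévy's area, and doubling the time scale is familiar from directed Laplacian solvers [23].
- Complex momentum was proposed for games in [24].

## 5 Conclusion

On trajectory data, non-reversibility costs TD learning only logarithmic factors in the number of updates, for both average and discounted rewards. The linear dependence on the condition number comes from using one transition at a time.

The results have limits. Theorem 4.2 concerns span methods, and we do not claim that the burn-in in (7) is optimal. The algorithms are tuned using the problem parameters, and the constants have not been optimized. Off-policy sampling is not covered, because Lemma 3.1 uses stationarity.

## A Proof of Lemma 3.1

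Fix a lag $\ell$, and let $u=\phi_\ell-\phi_0$ and $v=\phi_{2\ell}-\phi_\ell$. Stationarity gives
$$\mathbb Euu^\top=\mathbb Evv^\top=D_\ell,\qquad\mathbb Euv^\top=2C_\ell-C_0-C_{2\ell}.$$
From these identities and the parallelogram law,
$$\mathbb E(u+\mathrm iv)(u+\mathrm iv)^*=2D_\ell+4\mathrm i\ell(K_\ell-K_{2\ell}),\tag{8}$$
$$\mathbb E(u-v)(u-v)^\top=4D_\ell-D_{2\ell}.\tag{9}$$

By (8) and $\omega_j=J\ell_j$,
$$\frac{B_j}{1+\mathrm i\omega_j}+\frac{B_{-j}}{1-\mathrm i\omega_j}=\gamma\Big(\frac{D_{\ell_j}}{2J\ell_j^2}+K_{\ell_j}-K_{2\ell_j}\Big).$$
By (9), the sum in the definition of $X_0$ has expectation
$$\sum_{j=1}^J\frac{J-j}{2J}\Big(\frac{D_{\ell_j}}{\ell_j^2}-\frac{D_{2\ell_j}}{(2\ell_j)^2}\Big)=\frac{D_1}2-\sum_{j=1}^J\frac{D_{\ell_j}}{2J\ell_j^2}.$$
Adding all terms gives $S+\gamma(K_1-K_m)=A-\gamma K_m$, which is the identity.

The last display also shows that $B_0\preceq S\preceq3\Sigma$. Since $(1+\omega_j^2)/(8J\ell_j^2)\le J/4$ and $D_\ell\preceq4\Sigma$, we have $B_j+B_{-j}\preceq4J\Sigma$. Thus $\sum_jB_j\preceq7J^2\Sigma$. Finally, Cauchy–Schwarz gives $\|C_m\|\le\|\Sigma\|$, which bounds $K_m$. ∎

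## B Analysis of One Epoch

Let $x^\circ=\tilde A^{-1}h$. The symmetric part of $\tilde A$ is
$$\tilde S=\nu I+\sum_j\frac{B_j}{1+\omega_j^2}.$$
The noise in (4) is $\xi_k=\sum_j(\hat B_{j,k}-B_j)z_{j,k}$.

**Lemma B.1.** Let $W$ be either $(\beta/\nu)I$ or $3\tilde S^{-1}$, and let $c=10^{-5}$. Suppose that, conditionally on the past,
$$\mathbb E\xi_k=0,\qquad\mathbb E\|\xi_k\|_W^2\le c\sum_j\|z_{j,k}\|_{B_j}^2.\tag{10}$$
Then
$$\mathbb E\|x_{\rm out}-x^\circ\|_{\tilde S}^2\le\tfrac1{400}\|x^\circ\|_{\tilde S}^2.\tag{11}$$

*Proof.* **Step 1: The lifted recursion.** Let $\zeta_k$ have the blocks
$$\zeta_k^x=\sqrt\nu(x_k-x^\circ),\qquad\zeta_k^j=B_j^{1/2}\Big(z_{j,k}-\frac{x^\circ}{1+\mathrm i\omega_j}\Big).$$
Then $\|\zeta_0\|=\|x^\circ\|_{\tilde S}$. Let $\mathcal B$ be the block column with entries $B_j^{1/2}/\sqrt\nu$, and set
$$\mathcal A=\begin{pmatrix}I&\mathcal B^*\\-\mathcal B&\mathrm{diag}(1+\mathrm i\omega_j)\end{pmatrix},\qquad\mathcal M=\begin{pmatrix}I&-\beta\mathcal B^*\\-\beta\mathcal B&I\end{pmatrix},\qquad\iota v=\begin{pmatrix}v/\sqrt\nu\\0\end{pmatrix}.$$
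We have $\mathcal A+\mathcal A^*=2I$. Since $\beta\|\mathcal B\|\le\beta\sqrt{L/\nu}=1/2$, we also have $\frac12I\preceq\mathcal M\preceq\frac32I$.

Iteration (4) gives $\mathcal M(\zeta_{k+1}-\zeta_k)+\beta\mathcal A\zeta_{k+1}=-\beta\iota\xi_k$. Equivalently,
$$\zeta_{k+1}=\mathcal T(\zeta_k-\beta\mathcal M^{-1}\iota\xi_k),\qquad\mathcal T=(I+\beta\mathcal M^{-1}\mathcal A)^{-1}.\tag{12}$$

**Step 2: Two energy bounds.** For any $y$, expanding $y=\mathcal Ty+\beta\mathcal M^{-1}\mathcal A\mathcal Ty$ gives
$$\|y\|_{\mathcal M}^2=\|\mathcal Ty\|_{\mathcal M}^2+2\beta\|\mathcal Ty\|^2+\beta^2\|\mathcal M^{-1}\mathcal A\mathcal Ty\|_{\mathcal M}^2 .$$
Telescope this identity starting from $y=\zeta$, keeping the middle term. Then telescope it starting from $y=\mathcal A^{-1}\mathcal M\zeta$, keeping the last term and using that $\mathcal T$ commutes with $\mathcal M^{-1}\mathcal A$. We obtain
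$$\sum_{k\ge1}\|\mathcal T^k\zeta\|^2\le\min\Big\{\frac{\|\zeta\|_{\mathcal M}^2}{2\beta},\ \frac{3\|\mathcal A^{-1}\mathcal M\zeta\|^2}{\beta^2}\Big\}.\tag{13}$$

The vector $\mathcal A^{-1}\iota v$ has blocks $\sqrt\nu x$ and $B_j^{1/2}x/(1+\mathrm i\omega_j)$, where $x=\tilde A^{-1}v$. Its norm is $\|\tilde A^{-1}v\|_{\tilde S}\le\|v\|_{\tilde S^{-1}}$, by (2). So (13) gives, for either choice of $W$,
$$\sum_{k\ge1}\|\mathcal T^k\beta\mathcal M^{-1}\iota v\|^2\le\|v\|_W^2.\tag{14}$$

**Step 3: The noise.** Let $Z=\sum_{k=0}^{2N-1}\mathbb E\|\zeta_k\|^2$, which is finite by (10) and induction. Unroll (12). The martingale terms are orthogonal, so (13), (14) and $\beta\le1/2$ give
$$Z\le\frac5{4\beta}\|\zeta_0\|^2+\sum_{k<2N-1}\mathbb E\|\xi_k\|_W^2 .$$
Since $B_j^{1/2}z_{j,k}=\zeta_k^j-\zeta_0^j$, the last sum is at most $2c(Z+2N\|\zeta_0\|^2)$. Rearranging,
$$Z\le\Big(\frac5{2\beta}+8cN\Big)\|\zeta_0\|^2 .$$

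**Step 4: The output.** The second line of (4) says
$$B_j^{1/2}(2x_k-x_{k-1}-x^\circ)=(1+\mathrm i\omega_j)\zeta_k^j+(\zeta_k^j-\zeta_{k-1}^j)/\beta .$$
Put $e=x_{\rm out}-x^\circ$. Summing by parts, with $p_0=p_{2N}=0$,
$$\sqrt\nu\,e=\sum_{k=0}^{2N-1}(2p_k-p_{k+1})\zeta_k^x,\qquad\frac{B_j^{1/2}e}{1+\mathrm i\omega_j}=\sum_{k=0}^{2N-1}\Big(p_k+\frac{p_k-p_{k+1}}{\beta(1+\mathrm i\omega_j)}\Big)\zeta_k^j .$$
Every coefficient has modulus at most $2/N$. The squared norms of the left sides add up to $\|e\|_{\tilde S}^2$. By Cauchy–Schwarz,
$$\mathbb E\|e\|_{\tilde S}^2\le\frac{8Z}N\le\Big(\frac{20}{\beta N}+64c\Big)\|\zeta_0\|^2\le\frac{\|\zeta_0\|^2}{400}.\qquad∎$$

**Lemma B.2.** Suppose that
$$\|S^{-1/2}(\tilde A-A)S^{-1/2}\|\le1/20.\tag{15}$$
Fix $\theta$ and $h=b-A\theta+\varepsilon$. If $x_{\rm out}$ satisfies (11), then
$$\big(\mathbb E\|\theta+x_{\rm out}-\theta^*\|_S^2\big)^{1/2}\le\tfrac18\|\theta-\theta^*\|_S+\tfrac98\|A^{-1}\varepsilon\|_S .$$

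*Proof.* Condition (15) gives $\frac{19}{20}S\preceq\tilde S\preceq\frac{21}{20}S$. Since $x^\circ-A^{-1}h=A^{-1}(A-\tilde A)x^\circ$, inequality (2) gives $\|x^\circ-A^{-1}h\|_S\le\|x^\circ\|_S/20$. In particular, $\|x^\circ\|_S\le\frac{20}{19}\|A^{-1}h\|_S$. With (11),
$$\big(\mathbb E\|x_{\rm out}-A^{-1}h\|_S^2\big)^{1/2}\le\frac{1+\sqrt{21/19}}{19}\|A^{-1}h\|_S\le\frac18\|A^{-1}h\|_S .$$
Now use $A^{-1}h=\theta^*-\theta+A^{-1}\varepsilon$. ∎

## C Analysis with Exact Updates

### C.1 Proof of Theorem 4.1

Replace $m$ by the largest power of two not exceeding $\min\{m,2+\kappa\}$. Then $J\le\log_2(2+\kappa)$, and the claimed bound changes by at most a constant factor.

We have $\mathbb E(\phi_0+\mathrm i\phi_m)(\phi_0+\mathrm i\phi_m)^*=2\Sigma+2\mathrm imK_m$. The pair (6) therefore contributes $\gamma K_m+\gamma\nu\Sigma/\|\Sigma\|$ to $\tilde A$. By Lemma 3.1,
$$\tilde A-A=\nu I+\gamma\nu\Sigma/\|\Sigma\| .$$
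This has norm at most $\eta/50$, so (15) holds.

The same pair adds at most $\nu(1+\omega_{J+1}^2)$ to $\|\sum_jB_j\|$. We can take $L=7J^2\|\Sigma\|+\nu(1+\omega_{J+1}^2)$, which gives $N=O(J\sqrt\kappa+\kappa/m)$.

Each $B_j$ is a linear combination of $ww^\top$ and the matrices $C_\ell$ with $|\ell|\le m$. After separating real and imaginary parts, each step of (4) and each evaluation of $h_q$ is thus one update with lookahead $m$. Lemmas B.1 and B.2, with $\xi_k=0$ and $\varepsilon=0$, give a factor $1/8$ per epoch. ∎

### C.2 Proof of Theorem 4.2

Index coordinates by $\mathbb Z_d$, and let $Ue_j=e_{j+1}$.

**A cycle with restarts.** The states are $j\in\mathbb Z_d$, with $\phi(j)=e_j$ and $r(j)=1\{j=0\}$. With probability $p=1-1/\kappa_0$ the chain moves from $j$ to $j-1$. Otherwise it jumps to a uniform state. Then
$$\Sigma=I/d,\qquad A=(I-pU+p\mathbf1\mathbf1^\top/d)/d,$$
so $\kappa\le\kappa_0$. The solution is
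$$\theta^*(j)=\frac{p^j}{1-p^d}-\frac1{d(1-p)},\qquad0\le j<d .$$
Each $C_\ell$ is a combination of $U^\ell$ and $\mathbf1\mathbf1^\top$. Hence every vector in $V_k$ is constant outside $\{|j|\le(k+1)m\}$. As $d\to\infty$, the relative distance from $\theta^*$ to the space of such vectors tends to $p^{(k+1)m+1}\ge e^{-4(k+1)m/\kappa_0}$.

**A regression problem.** Let $p=(\sqrt{\kappa_0}-1)/(\sqrt{\kappa_0}+1)$. Draw states independently and uniformly from $\mathbb Z_d\times\{\pm\}$, with
$$\phi(j,\pm)=\pm\tfrac12(e_j-pe_{j+1}),\qquad r(j,\pm)=\pm1\{j=0\}.$$
Then $w=0$, and $C_\ell=0$ for $\ell\ne0$. Also $A=\Sigma=(I-pU)(I-pU)^\top/(4d)$, so $\kappa\le\kappa_0$. The solution is $\theta^*=2(I-pU^\top)^{-1}e_0$, while $V_k$ is supported on $\{|j|\le k+1\}$. The relative distance to vectors with this support tends to $p^{k+2}\ge e^{-5(k+1)/\sqrt{\kappa_0}}$.

Choose the instance with the larger bound, and take $d$ large. ∎

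## D Analysis of the Single-Chain Algorithm

### D.1 Bounds on Markov Noise

By (1), the operator $P^k-\mathbf1\mu^\top$ has norm at most $2^{1-\lfloor k/\tau\rfloor}$ on $L^\infty$. Its norm on $L^1(\mu)$ is at most 2. By Riesz–Thorin interpolation, its norm on $L^2(\mu)$ is at most $3\cdot2^{-k/(2\tau)}$. This has three consequences.

First, $\|K_m\|\le\|C_m-ww^\top\|\le3\cdot2^{-m/(2\tau)}\|\Sigma\|$.

Second, let $F_t=F(s_t,\dots,s_{t+m})$ be centered and take values in a Euclidean space. Conditioning on $s_m$ and $s_k$ gives
$$|\mathbb E\langle F_0,F_k\rangle|\le3\cdot2^{-(k-m)/(2\tau)}\,\mathbb E\|F_0\|^2\qquad(k\ge m).\tag{16}$$
Summing a geometric series,
$$\mathbb E\Big\|\frac1n\sum_{t<n}F_{tm}\Big\|^2\le\frac{C(1+\tau/m)}n\,\mathbb E\|F_0\|^2.\tag{17}$$

Third, let $\|f\|\le1$ and $Y=\|\frac1n\sum_{t<n}f(s_t)-\mathbb Ef(s_0)\|$. We use the bounded-differences inequality for Markov chains [25]: a function of $n$ consecutive states that changes by at most $c'$ when one state is changed deviates from its mean by $y$ or more with probability at most $2\exp(-y^2/(C\tau nc'^2))$. Taking $c'=2/n$ and using (17),
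$$\Pr\big(Y\ge C\sqrt{\tau u/n}\big)\le2e^{-u}\quad(u\ge1),\qquad\mathbb EY^4\le C\tau^2/n^2.\tag{18}$$

### D.2 Proof of Theorem 4.3

**Step 1: Parameters.** Let $m=2^J$ be the least power of two that is at least $\min\{100\kappa,\,2\tau\log_2(300\kappa)\}$. Then $\|K_m\|\le\nu$ and $J=O(\log(2+\kappa))$. Take
$$L=8J^2\|\Sigma\|,\qquad Q=\lceil\log_8(6R^2/\epsilon)\rceil .$$
Let $C'$ be a sufficiently large absolute constant. Rounding up, use the following batch sizes:

- The initial batch has $C'\tau\tilde\kappa\log(4/\delta)$ transitions.
- Each step of (4) uses $n_{\rm in}=C'J^2(1+\tau/m)\min\{\tilde\kappa,\,1/(\eta\sqrt\kappa)\}$ windows.
- The direction $h_q$ uses $n_q=\max\{C'\tau\tilde\kappa,\,2^{q-Q}n_*\}$ transitions, where $n_*=C'(\sigma^2/\epsilon+\tau R\sqrt{\tilde\kappa/\epsilon})$.

There are at most $n_{\rm b}=1+2NQ$ batches. Skip $\tau\lceil\log_2(2n_{\rm b}/\delta)\rceil$ transitions before each one. Since $N=O(J\sqrt\kappa)$ and $m=\tilde O(\tau)$, the numbers of updates and transitions are as claimed.

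By (1), the joint law of the batches is within total variation $\delta/2$ of that of independent stationary batches. We work with the latter until the last step.

**Step 2: The initial batch.** If $\chi=1$, then $\|w\|_{S^{-1}}\le1$. For any $w'$, writing $\rho=\|w'-w\|_{S^{-1}}$, we therefore have
$$\chi\|S^{-1/2}(w'w'^\top-ww^\top)S^{-1/2}\|\le2\rho+\rho^2.\tag{19}$$
By (18), $\|w_{\rm pil}-w\|_{S^{-1}}\le1/100$ with probability at least $1-\delta/2$. Fix such a value of $w_{\rm pil}$. Now
$$\tilde A-A=\nu I-\gamma K_m+\chi(w_{\rm pil}w_{\rm pil}^\top-ww^\top),$$
so (15) holds. Lemma 3.1, (19) and $S\preceq3\Sigma$ also give $\|\sum_jB_j\|\le L$.

**Step 3: Noise in the solver.** For $W\succ0$, let $\rho_W=\max_s\|\phi(s)\|_W^2$. From (3),
$$\mathrm{tr}\Big(W\sum_jX_j\Big)\le\big(1+\tfrac83+4J^2\big)\rho_W\le8J^2\rho_W .$$
Since each $X_j\succeq0$, Cauchy–Schwarz gives
$$\Big\|\sum_jX_jz_j\Big\|_W^2\le8J^2\rho_W\sum_j\|z_j\|_{X_j}^2 .$$
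We have $\mathbb EX_j\preceq B_j$. So (17) implies, conditionally on the past,
$$\mathbb E\|\xi_k\|_W^2\le\frac{CJ^2(1+\tau/m)\rho_W}{n_{\rm in}}\sum_j\|z_{j,k}\|_{B_j}^2 .$$
For $W=3\tilde S^{-1}$ we have $\rho_W\le4\tilde\kappa$. For $W=(\beta/\nu)I$ we have $\rho_W\le2/(\eta\sqrt\kappa)$. Thus (10) holds for one of the two choices, and Lemma B.1 applies.

**Step 4: Noise in the TD direction.** Fix $\theta$, let $e=\theta-\theta^*$, and take a batch of length $n\ge C'\tau\tilde\kappa$. The error in $\hat h(\theta)$ is
$$\varepsilon=\hat h(\theta^*)-(\hat A-A)e,\qquad\hat A=\frac1n\sum_{t<n}\phi_t(\phi_t-\gamma\phi_{t+1})^\top+\chi\hat w\hat w^\top .$$
Stationarity gives
$$\mathbb E\big((\phi_0-\gamma\phi_1)^\top e\big)^2=(1-\gamma)^2\|e\|_\Sigma^2+\gamma\|e\|_{D_1}^2\le2\|e\|_S^2 .$$
Apply (17) with $m=1$ to the first part of $\hat A$, and (18) and (19) to the second. This yields
$$\mathbb E\|(\hat A-A)e\|_{S^{-1}}^2\le\frac{C\tau\tilde\kappa}n\|e\|_S^2\le\frac1{81}\|e\|_S^2.\tag{20}$$

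With $\hat a=\frac1n\sum_{t<n}a_t$, we also have
$$\hat h(\theta^*)=\frac1n\sum_{t<n}G_t-\chi(\hat a-a)(\hat w-w).$$
Since $\|A^{-1}G_t\|_S\le5R\sqrt{\tilde\kappa}$, inequality (16) bounds the lag-$k$ autocovariance $c_k$ of $A^{-1}G_t$, in the $S$ inner product, by $C\tilde\kappa R^22^{-k/(2\tau)}$. Hence $\sigma^2\le C\tau\tilde\kappa R^2$, and
$$\mathbb E\Big\|\frac1n\sum_{t<n}A^{-1}G_t\Big\|_S^2=\frac{\sigma^2}n-\frac2{n^2}\sum_{k\ge1}\min\{k,n\}c_k\le\frac{\sigma^2}n+\frac{C\tau^2\tilde\kappa R^2}{n^2}.$$
Bounding the product term by Cauchy–Schwarz and (18), we get
$$\mathbb E\|A^{-1}\hat h(\theta^*)\|_S^2\le\frac{2\sigma^2}n+\frac{C\tau^2\tilde\kappa R^2}{n^2}.\tag{21}$$

**Step 5: Combine.** Let $\mathcal E_q=\mathbb E\|\theta_q-\theta^*\|_S^2$. Lemma B.2, (2), (20) and Minkowski's inequality give
$$\mathcal E_q^{1/2}\le\tfrac14\mathcal E_{q-1}^{1/2}+\tfrac98\big(\mathbb E\|A^{-1}\hat h(\theta^*)\|_S^2\big)^{1/2}.$$
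Square this, and use (21) with $n_q\ge2^{q-Q}n_*$. For $C'$ large,
$$\mathcal E_q\le\tfrac18\mathcal E_{q-1}+4^{Q-q}\,\epsilon/4 .$$
Since $\mathcal E_0\le3R^2$, it follows that $\mathcal E_Q\le\epsilon/2+\frac\epsilon4\sum_{k\ge0}2^{-k}=\epsilon$.

The passage to independent batches in Step 1 and the exceptional event in Step 2 together add at most $\delta u$ to the expectation truncated at $u$. ∎

## E Analysis of the Replay Algorithm

*Proof of Theorem 4.4.* **Step 1: Rank-one terms.** The cycle, read from a uniformly random index, is a stationary sequence, so Lemma 3.1 applies. Let $m=2^J$ be the least power of two that is at least $100/\eta$. Then $\tilde A=\nu I+A-\gamma K_m$ satisfies (15).

Expanding (3), and repeating the term $\chi ww^\top$ once for each index, gives
$$\tilde A=\nu I+\frac1M\sum_{l=1}^M\frac{\psi_l\psi_l^*}{1+\mathrm i\omega_l},\qquad M=n(3J+2),\qquad\|\psi_l\|^2\le\Lambda:=10J^2 .$$
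Each $\psi_l$ is formed from $w$ or from at most three stored features. We run (5) with exact directions $h_q$, each costing one pass, and replace $\mathrm{Solve}$ by the following iteration.

**Step 2: The solver.** Keep $x\in\mathbb C^d$, scalars $y_1,\dots,y_M$, and $y_{\rm av}=\frac1M\sum_l\psi_ly_l$, all initially zero. Let $\alpha=(M\Lambda\nu)^{-1/2}$. Draw $l$ uniformly, set $v=x+\alpha(h-y_{\rm av}+\psi_ly_l)$, and update
$$y_l^+=\frac{\psi_l^*v}{(1+\alpha\nu)(1+\mathrm i\omega_l)+\alpha\|\psi_l\|^2},\qquad x^+=\frac{v-\alpha\psi_ly_l^+}{1+\alpha\nu}.$$
This costs $O(1)$ vector operations and ensures that $\psi_l^*x^+=(1+\mathrm i\omega_l)y_l^+$.

**Step 3: Contraction.** Put $e=x-x^\circ$ and $f_l=y_l-\psi_l^*x^\circ/(1+\mathrm i\omega_l)$. Then
$$(1+\alpha\nu)e^++\alpha\psi_lf_l^+=e+\alpha\Big(\psi_lf_l-\frac1M\sum_{l'}\psi_{l'}f_{l'}\Big),$$
$$\mathrm{Re}\langle e^+,\psi_lf_l^+\rangle=|f_l^+|^2\ge\|\psi_lf_l^+\|^2/\Lambda .$$
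Let $Y=\sum_l\|\psi_lf_l\|^2$ and $\lambda=\alpha^2+2\alpha/\Lambda$. Taking squared norms and averaging over $l$,
$$(1+\alpha\nu)^2\,\mathbb E\|e^+\|^2+\lambda\,\mathbb E\|\psi_lf_l^+\|^2\le\|e\|^2+\alpha^2Y/M .$$
Also $\mathbb EY^+=(1-1/M)Y+\mathbb E\|\psi_lf_l^+\|^2$. Therefore $\Psi=(1+\alpha\nu)^2\|e\|^2+\lambda Y$ contracts in expectation by the factor
$$\max\Big\{(1+\alpha\nu)^{-2},\ 1-\frac2{M(2+\alpha\Lambda)}\Big\}\le1-\frac1{M+\sqrt{M\Lambda/\nu}} .$$

**Step 4: Combine.** Initially $Y\le M\Lambda^2\|x^\circ\|^2$, so $\Psi\le(2+n/\eta)^C\|x^\circ\|^2$. The condition number of $\tilde S$ is at most $4/\eta$. After
$$O\big((M+\sqrt{M\Lambda/\nu})\log(2+n/\eta)\big)=\tilde O\big(n+\sqrt{n/\eta}\big)$$
steps, $x_{\rm out}=\mathrm{Re}\,x$ satisfies (11), because $x^\circ$ is real. By Lemma B.2, each epoch reduces the mean squared $S$-norm error by a factor of 64. Hence $\lceil\log_{64}(1/\epsilon)\rceil$ epochs suffice. ∎
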